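\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vt}{\vartheta}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Qualitative robustness of least squares in ARMA models with arbitrary roots and arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite-sample error bound is proved for the least squares estimator in ARMA models with invertible moving average part. Its constant depends neither on the law of the noise nor on the autoregressive parameter. No moment, symmetry or tail condition is imposed, and stable, unit and explosive roots may occur in any combination. It follows that the estimator is $\sqrt n$-consistent and asymptotically robust on the whole semiparametric model, with the weak topology on the noise law. The bound also yields exact confidence regions of radius $O(n^{-1/2})$ and consistent order selection. For non-explosive vector autoregressions, in contrast, the index of robustness of least squares is shown to be exactly one.
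\end{abstract}

\section{Introduction}\label{sec:intro}

Let $p,q\in\N_0$ with $p+q\ge1$. For $a\in\R^p$ and $b\in\R^q$ set
$$
A_a(z):=1-\sum_{j=1}^pa_jz^j,\qquad B_b(z):=1+\sum_{j=1}^qb_jz^j .
$$
Let $\B\subset\R^q$ be a nonempty compact set such that no $B_b$, $b\in\B$, has a zero in the closed unit disc. Assume that we observe $X_{1-p},\ldots,X_n$, where
\begin{equation}\label{model}
X_t=\sum_{j=1}^pa_jX_{t-j}+Z_t+\sum_{j=1}^qb_jZ_{t-j},\qquad t\in\N,
\end{equation}
and $\vt=(a,b)\in\R^p\times\B$ is unknown. The zeros of $A_a$ are unrestricted; those in the open unit disc are called explosive. The noise variables $Z_1,Z_2,\ldots$ are i.i.d.\ with unknown law $\mu$. Since $\mu$ need not be centered, the model includes an intercept. The initial state consists of $X^-:=(X_{1-p},\ldots,X_0)$ and $Z^-:=(Z_{1-q},\ldots,Z_0)$. It has a law $\nu$ and is independent of $(Z_t)_{t\in\N}$. We say that the process starts from rest if $X^-=0$ and $Z^-=0$.

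For $\vt'=(a',b')$ define the residuals by $e_t(\vt'):=0$ for $t\le0$ and
$$
e_t(\vt'):=X_t-\sum_{j=1}^pa'_jX_{t-j}-\sum_{j=1}^qb'_je_{t-j}(\vt'),\qquad t\in\N,
$$
and set
$$
Q_n(\vt'):=\min_{c\in\R}\sum_{t=1}^n(e_t(\vt')-c)^2 .
$$
By a least squares estimator $\widehat\vt_n$ we mean any statistic that minimizes $Q_n$ over $\R^p\times\B$ whenever a minimizer exists. For $n\le p$ we take it to be constant. If $q=0$, this is ordinary least squares with an intercept.

We call $\vt$ identifiable if $A_a$ and $B_b$ have no common zero, and $\deg A_a=p$ or $\deg B_b=q$. For $q=0$ this is no restriction. Let $\Theta$ be the set of all $\theta=(\vt,\mu,\nu)$ for which $\vt$ is identifiable and $\mu$ is not a point mass. Let $d_\Theta$ metrize the product of the Euclidean topology and the two weak topologies, let $\pr^\theta$ be the law of the process, and let $\rho_{\rm P}$ be the Prohorov metric. The following extension of Hampel's notion of robustness \cite{Hampel} is due to Z\"ahle \cite{Zaehle}.

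\begin{definition}\label{def:robust}
A sequence $(\widehat T_n)$ of estimators is asymptotically robust on $\Theta_0\subset\Theta$ if, given $\theta\in\Theta_0$ and $\varepsilon>0$, one can find $\eta>0$ and $n_0\in\N$ with
$$
\rho_{\rm P}\big(\pr^{\theta}\circ\widehat T_n^{-1},\pr^{\theta'}\circ\widehat T_n^{-1}\big)\le\varepsilon
$$
for all $n\ge n_0$ and all $\theta'\in\Theta_0$ satisfying $d_\Theta(\theta,\theta')\le\eta$. It is robust on $\Theta_0$ if $n_0=1$ is always possible.
\end{definition}

In the approach of \cite{Zaehle}, an estimator is the more robust the larger the sets $\Theta_0$ on which it is robust. The semiparametric example treated there is the stationary AR(1) process. Theorem 3.19 in \cite{Zaehle} shows that the Yule--Walker estimator is robust when the noise laws are centered, absolutely continuous and locally uniformly square integrable. The last condition looks natural, because the estimator is a function of second moments, and these are not weakly continuous.

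This article shows that no condition of this kind is needed. Least squares is asymptotically robust on all of $\Theta$, for all orders $p,q$. The reason is a finite-sample bound. For an AR($p$) process that starts from rest, it gives
\begin{equation}\label{headline}
\sup_{a\in\R^p}\ \sup_{\mu\ \text{atomless}}\ \pr\Big[\,|\widehat a_n-a|>\frac{t\,(1+|a|)}{\sqrt n}\,\Big]\le C_p\,t^{-\gamma_p},\qquad 1\le t\le\sqrt n,
\end{equation}
where $C_p,\gamma_p>0$ depend on $p$ alone. Thus the noise law and the roots may change with $n$ in any way. In particular, roots may merge, or approach the unit circle from either side at any speed.

Earlier work relaxes mainly one of the two classical assumptions, finite variance or stationarity. On the one hand, noise in the domain of attraction of a stable law is treated for stationary models in \cite{DavisResnick,HannanKanter,Mikosch} and for a unit root in \cite{ChanTran}. The closest result is that of Yohai and Maronna \cite{YohaiMaronna}. They proved $\sqrt n$-consistency of the Yule--Walker estimator for a fixed stationary autoregression with symmetric noise and a logarithmic moment.

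On the other hand, Lai and Wei \cite{LaiWei} proved strong consistency for every fixed autoregression whose martingale difference noise is nondegenerate and has bounded conditional moments of some order above two. Sarkar and Rakhlin \cite{SarkarRakhlin} obtained finite-sample bounds for general roots and sub-Gaussian noise with a bounded density. For general roots their bounds contain logarithmic factors and constants that depend on the Jordan decomposition. Inference that is uniform in the parameter is developed in \cite{HolbergDitlevsen,Mikusheva}, under moments of order above two and without explosive roots, seasonal unit roots or higher-order integration. To our knowledge, even consistency at every fixed point of $\Theta$ has not been established before.

The proof starts by conditioning on the unordered values of the noise, as in the permutation theory of serial correlations \cite{DufourRoy,WaldWolfowitz}. This replaces moment assumptions by exact identities. A polynomial multiplier then turns the autoregressive filter into a moving average of length much smaller than $n$, at a cost that does not depend on the roots. What remains is a bias caused by the explosive roots, which we write as a contour integral. It is known that explosive roots produce a component that anticipates the noise \cite{Nielsen,PhillipsMagdalinos} and that they call for an anti-concentration argument \cite{LaiWei,SarkarRakhlin}. Here the argument has to work for all noise laws at once. It takes the form of a zero-free disc for polynomials with exchangeable coefficients. Anti-concentration on the symmetric group was used for the real zeros of such polynomials by S\"oze \cite{Soeze}.

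Section \ref{sec:main} states the finite-sample bounds. Section \ref{sec:appl} applies them to robustness, degrees of robustness, confidence regions and order selection. Their proofs are collected in Section \ref{sec:proofs}. We close the Introduction with two remarks.

\begin{remark}
Definition \ref{def:robust} concerns changes within the model. Arbitrary outliers in the noise are therefore covered. Gross errors in the recorded values $X_t$ are a different matter. Least squares does not resist those; see \cite{Boente} for estimators that do.\hfill$\Diamond$
\end{remark}

\begin{remark}\label{rem:sequential}
Let $(\widehat T_n)$ estimate $\vt$. It is asymptotically robust on $\Theta_0$ if $\widehat T_n\to\vt$ in $\pr^{\theta_n}$-probability whenever $\theta_n\to\theta=(\vt,\mu,\nu)$ in $\Theta_0$. Indeed, along a sequence violating Definition \ref{def:robust}, both laws would converge to the point mass at $\vt$. This is a sequential form of Theorem 2.1 in \cite{Zaehle}.\hfill$\Diamond$
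\end{remark}

\section{Some distribution-free bounds}\label{sec:main}

In this section the initial state is deterministic, and $(Z_1,\ldots,Z_n)$ is only assumed to be {\em exchangeable}. We write $|\cdot|$ for Euclidean norms, and $\|H\|$ for the Euclidean norm of the coefficients of a polynomial $H$. Set
$$
\overline Z_l:=\frac1l\sum_{t=1}^lZ_t,\qquad V_l:=\Big(\sum_{t=1}^l(Z_t-\overline Z_l)^2\Big)^{1/2},\qquad
\Delta(\vt,\vt'):=\frac{\|A_{a'}B_b-A_aB_{b'}\|}{\|A_a\|}\,.
$$
The following theorem is the main result. It does not require identifiability.

\begin{theorem}\label{thm:main}
There is a constant $L\ge p+1$, depending only on $p$, $q$ and $\B$, with the following property. Let $\delta\in(0,1)$, $n\ge\delta^{-L}$ and $\vt=(a,b)\in\R^p\times\B$, and set $\iota:=|a|\,|X^-|+|Z^-|$. Then, outside an event of probability at most
\begin{equation}\label{failure}
L\delta+\pr\big[V_{\lceil\delta n\rceil}<\iota\big],
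\end{equation}
we have
\begin{align}
Q_n(\vt')&\ \ge\ V_n^2\Big(1+\frac{\Delta(\vt,\vt')^2}{L}-\frac{\delta^{-L}}{n}\Big)\quad\text{for all }\vt'\in\R^p\times\B,\label{lower}\\
Q_n(\vt)&\ \le\ V_n^2\Big(1+\frac{\delta^{-L}}{n}\Big)+L\,|Z^-|^2.\label{upper}
\end{align}
If $A_a$ has no explosive zero, the second summand in \eqref{failure} can be omitted.
\end{theorem}

\begin{corollary}\label{cor:rate}
Assume that the process starts from rest. Then, for all $n\in\N$, all $\vt\in\R^p\times\B$ and every exchangeable noise,
$$
\pr\big[\,V_n>0,\ \Delta(\vt,\widehat\vt_n)>t/\sqrt n\,\big]\le3L\,t^{-2/L},\qquad1\le t\le\sqrt n .
$$
\end{corollary}

\begin{proof}
We have $(2L)^{1/L}\le3$, so the bound is trivial for $t^2\le2L$. Otherwise define $\delta$ by $2L\delta^{-L}=t^2$. If $V_n>0$ and \eqref{lower} holds, then $Q_n$ is coercive and has a minimizer. Comparing \eqref{lower} at this minimizer with \eqref{upper} gives $\Delta(\vt,\widehat\vt_n)^2\le t^2/n$. The exceptional probability is at most $L\delta\le3Lt^{-2/L}$.
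\end{proof}

\begin{remark}\label{rem:Delta}
For $q=0$ we have $\Delta(a,a')=|a'-a|/\sqrt{1+|a|^2}$, which yields \eqref{headline}. In general, $\Delta(\vt,\vt')\ge c\,|\vt'-\vt|$ for all $\vt'$, with $c>0$ uniform on compact sets of identifiable $\vt$. To see this, note that
$$
A_{a'}B_b-A_aB_{b'}=(A_{a'}-A_a)B_b-A_a(B_{b'}-B_b)
$$
is linear in $\vt'-\vt$. If it vanishes, then $A_{a'}-A_a=HA_a$ and $B_{b'}-B_b=HB_b$ for a polynomial $H$ with $H(0)=0$. The degree condition forces $H=0$. So this linear map is injective, and it depends continuously on $\vt$.\hfill$\Diamond$
\end{remark}

\begin{remark}
The rate $n^{-1/2}$ is already optimal in the stationary Gaussian submodel. We have not tried to optimize $L$, but the factor $\delta^{-L}$ in \eqref{lower} must be a power of $1/\delta$. Take $p=1$, $q=0$, $a=1$, start from rest, and let the noise be zero except for a one at a uniformly distributed time $\tau$. A direct computation gives $V_n^2-\inf Q_n=(n-\tau)/(n\tau)$. Hence $n(1-\inf Q_n/V_n^2)$ exceeds $t$ with probability of order $1/t$.\hfill$\Diamond$
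\end{remark}

\begin{remark}
Some restriction on the initial state is necessary when there are explosive zeros. Let $q=0$, $A_a(z)=(1-2z)^2$, $(X_{-1},X_0)=(M/2,M)$, and let the noise be standard normal. As $M\to\infty$ we have $X_{t-1}/M\to2^{t-1}$, while $X_{t-1}-2X_{t-2}=\sum_{s=1}^{t-1}2^{t-1-s}Z_s$. So the limiting span of the regressors contains $\sum_{s\ge t}2^{t-1-s}Z_s$, whose squared correlation with $Z_t$ is $3/4$. Thus \eqref{lower} fails with high probability if $n$ is large and $M$ is much larger.\hfill$\Diamond$
\end{remark}

We now turn to the vector autoregression
\begin{equation}\label{var}
X_t=\sum_{j=1}^pa_jX_{t-j}+Z_t\in\R^d,\qquad a=(a_1,\ldots,a_p)\in\R^{d\times dp}.
\end{equation}
Set $\mathbf A(z):=\Id-\sum_ja_jz^j$, and call $a$ non-explosive if $\det\mathbf A$ has no zero in the open unit disc. Let $\widehat a_n$ be an ordinary least squares estimator with intercept. Let $G_n$ be the centered Gram matrix of the stacked regressors $(X_{t-1},\ldots,X_{t-p})$, $1\le t\le n$. Set $\Sigma_l:=\sum_{t=1}^l(Z_t-\overline Z_l)(Z_t-\overline Z_l)^\top$, and write $\preceq$ for the positive semidefinite order.

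\begin{theorem}\label{thm:var}
There is a constant $L$, depending only on $d$ and $p$, with the following property. Let $\delta\in(0,1)$ and $n\ge\delta^{-L}$, let $a$ be non-explosive, and let the initial values be arbitrary. Then, with probability at least $1-L\delta$,
$$
(\widehat a_n-a)\,G_n\,(\widehat a_n-a)^\top\preceq\frac{\delta^{-L}}{n}\,\Sigma_n
\qquad\text{and}\qquad
\lambda_{\min}(G_n)\ge\frac{\lambda_{\min}(\Sigma_n)}{L(1+|a|)^2}\,.
$$
\end{theorem}

For $d\ge2$ the restriction on $a$ cannot simply be dropped. Least squares is inconsistent for $p=1$ and $a=\lambda\,\Id$ with $\lambda>1$, even under Gaussian noise \cite{Nielsen,PhillipsMagdalinos}.

\section{Applications}\label{sec:appl}

We return to i.i.d.\ noise. Random initial states are handled by conditioning on them. The following lemma will be used several times.

\begin{lemma}\label{lem:scatter}
Let $\mu_n\to\mu$ weakly on $\R^d$, where $\mu$ is not concentrated on an affine hyperplane. Then there is some $c>0$ such that $\mu_n^{\otimes\N}[\lambda_{\min}(\Sigma_{l_n})\ge c\,l_n]\to1$ whenever $l_n\to\infty$.
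\end{lemma}

\begin{proof}
With $W_i:=Z_{2i}-Z_{2i-1}$ we have $\Sigma_l\succeq\frac12\sum_{i\le l/2}W_iW_i^\top/(1+|W_i|^2)$. The summands are i.i.d.\ and bounded, and their mean converges to a positive definite matrix. The claim follows from Chebyshev's inequality.
\end{proof}

\subsection{Least squares estimators in ARMA models}

At a fixed sample size, a minimizer can jump where it is not unique. To obtain robustness for all $n$ in full generality, we also consider a smoothed minimizer. Let $\pi$ be a probability measure with support $\R^p\times\B$. Set $\widetilde Q_n(\vt'):=Q_n(\vt')+|a'|^2$ and
$$
w_n:=\big(1+\min\widetilde Q_n-\widetilde Q_n\big)^+,\qquad
\widetilde\vt_n:=\int\vt'\,w_n(\vt')\,\pi(d\vt')\Big/\int w_n\,d\pi .
$$

\begin{theorem}\label{thm:robust}
In the model of Section \ref{sec:intro} the following assertions hold.
\begin{itemize}
\item[(i)] If $\theta_n=(\vt_n,\mu_n,\nu_n)\to\theta$ in $\Theta$, then $\sqrt n(\widehat\vt_n-\vt_n)$ and $\sqrt n(\widetilde\vt_n-\vt_n)$ are tight under $\pr^{\theta_n}$. In particular, $(\widehat\vt_n)$ is asymptotically robust on $\Theta$.
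\item[(ii)] The sequence $(\widetilde\vt_n)$ is robust on $\Theta$.
\item[(iii)] If $q=0$, then $(\widehat\vt_n)$ is robust on $\{\theta\in\Theta:\mu\text{ is atomless}\}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The initial states are tight. By Lemma \ref{lem:scatter}, the second summand in \eqref{failure} tends to zero for each fixed $\delta$, and $1/V_n^2=O_\pr(1/n)$. Theorem \ref{thm:main} and Remark \ref{rem:Delta} therefore give, for every constant $c\ge0$,
$$
\sup\big\{|\vt'-\vt_n|:\ Q_n(\vt')\le Q_n(\vt_n)+c\big\}=O_\pr(n^{-1/2}).
$$
The choice $c=0$ covers $\widehat\vt_n$. The choice $c=1+\sup_n|\vt_n|^2$ covers all points with $w_n>0$, and hence their average $\widetilde\vt_n$. By Remark \ref{rem:sequential}, both sequences are asymptotically robust.

(ii) It remains to show that the law of $\widetilde\vt_n$ is weakly continuous in $\theta$ for each $n$. The law of the sample is weakly continuous in $\theta$ by \eqref{model}. The function $\widetilde Q_n$ is jointly continuous in the sample and in $\vt'$, and it is at least $|a'|^2$. So its minimum is continuous in the sample, and the support of $w_n$ is locally uniformly bounded. Also $\int w_n\,d\pi>0$. By dominated convergence, $\widetilde\vt_n$ is a continuous function of the sample.

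(iii) Let $n>p$. The estimator is continuous wherever the matrix with rows $(1,X_{t-1},\ldots,X_{t-p})$, $1\le t\le n$, has full rank. Given $X^-$, the determinant of the first $p+1$ rows is a polynomial in $X_1,\ldots,X_p$ in which $X_1^p$ has coefficient one. It is thus a nonzero polynomial in $Z_1,\ldots,Z_p$. By Fubini's theorem its zero set is null for every product of atomless laws. The continuous mapping theorem completes the proof.
\end{proof}

\subsection{The Yule--Walker estimator}

Consider the model of Section 3.3 in \cite{Zaehle}. There $X_t=\sum_{k\ge0}a^kZ_{t-k}$ with $|a|<1$, the law $\mu$ is centered with finite nonzero variance, and $(a,\mu)$ carries the product of the Euclidean and the weak topology. The estimator is
$$
\widehat T_n:=\frac{n}{n-1}\sum_{t=1}^{n-1}X_tX_{t+1}\Big/\sum_{t=1}^nX_t^2\qquad(0/0:=0).
$$

\begin{corollary}
The sequence $(\widehat T_n)$ is asymptotically robust on the whole parameter space of this model.
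\end{corollary}

\begin{proof}
Let $(a_n,\mu_n)\to(a,\mu)$. By stationarity we may label the sample $X_0,\ldots,X_n$. Set $\Xi^2:=\sum_{t=0}^nX_t^2$ and $U^2:=\sum_{t=1}^nZ_t^2$. Then $V_n\le U\le2\Xi$, and $\sqrt n/U=O_\pr(1)$ by Lemma \ref{lem:scatter}. With sums over $1\le t\le n$,
$$
\frac{\sum X_{t-1}X_t}{\Xi^2}-a_n=\frac{\sum X_{t-1}(Z_t-\overline Z_n)}{\Xi^2}+\frac{\overline Z_n\sum X_{t-1}}{\Xi^2}-\frac{a_nX_n^2}{\Xi^2}\,.
$$
By \eqref{lower}, which needs no condition on $X_0$ here, the sample correlation of $X_{t-1}$ and $Z_t$ is $O_\pr(n^{-1/2})$. So the first term tends to zero in probability.

The second term is at most $2\sqrt n\,|\overline Z_n|/U$ in modulus. If $Z_t^c$ denotes $Z_t$ clipped to $[-c,c]$, the Cauchy--Schwarz inequality gives
$$
\frac{\sqrt n\,|\overline Z_n|}{U}\le\frac{\sqrt n}{U}\,\Big|\frac1n\sum Z_t^c\Big|+\Big(\frac1n\#\{t:|Z_t|>c\}\Big)^{1/2}.
$$
As $\mu$ is centered, both summands vanish in probability when first $n\to\infty$ and then $c\to\infty$.

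For the third term use $|X_n|/\Xi\le|a_n|^n+2\sum|a_n|^{n-t}|Z_t|/U$ and $\ex[|Z_t|/U]\le n^{-1/2}$, which holds by exchangeability. Remark \ref{rem:sequential} now applies.
\end{proof}

\subsection{The degree of robustness in vector autoregressions}

Let $\psi_s(x):=(1+|x|)^s$ for $s\ge0$. A set of laws is locally uniformly $\psi_s$-integrating in the sense of \cite{Zaehle} if and only if
$$
\lim_{c\to\infty}\limsup_{n\to\infty}\int_{\{\psi_s\ge c\}}\psi_s\,d\mu_n=0
$$
whenever $\mu_n\to\mu$ weakly within the set. We call an estimator asymptotically $\psi_s$-robust if it is asymptotically robust on every $\Theta_0$ whose noise laws form such a set. In analogy with Section 3.1.4 in \cite{Zaehle}, its index of robustness is the reciprocal of the infimum of these $s$.

By Theorem \ref{thm:robust}, least squares has index $\infty$ for scalar processes. For the model \eqref{var}, let $\Theta$ consist of all $(a,\mu,\nu)$ with $a$ non-explosive and $\mu$ not concentrated on an affine hyperplane.

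\begin{theorem}\label{thm:index}
Let $d\ge2$. Then $(\widehat a_n)$ is asymptotically $\psi_1$-robust, but not asymptotically $\psi_s$-robust for any $s<1$. Its index of robustness is therefore $1$.
\end{theorem}

\begin{proof}
Let $\theta_n\to\theta$ in a set $\Theta_0$ whose noise laws are locally uniformly $\psi_1$-integrating. For every $c>0$,
$$
(\operatorname{tr}\Sigma_n)^{1/2}\le c\sqrt n+\sum_{t=1}^n|Z_t|\,1_{\{|Z_t|>c\}},
$$
so $\operatorname{tr}\Sigma_n=o_\pr(n^2)$. By Theorem \ref{thm:var} and Lemma \ref{lem:scatter}, the squared estimation error is $O_\pr(n^{-2}\operatorname{tr}\Sigma_n)=o_\pr(1)$. Remark \ref{rem:sequential} gives the first claim.

For the second claim take $a=0$ and start from rest. Let $\mu$ be the standard normal law on $\R^d$. Let $\mu_n$ be the mixture of $\mu$, with weight $1-1/n$, and the point mass at $(n,0,\ldots,0)$. Then $\mu_n\to\mu$, and $\{\mu,\mu_2,\mu_3,\ldots\}$ is locally uniformly $\psi_s$-integrating for $s<1$. With probability tending to $1/e$ there is exactly one outlier, at a time $\tau\in(p,n-p]$. We condition on this event and on $\tau$.

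Let $N$ be the diagonal matrix with entry $n$ for the $p$ lags of the first coordinate and entry $\sqrt n$ for the other regressors. Then $N^{-1}G_nN^{-1}\to\Id$ in probability. The centered inner product of the first response coordinate with the $j$-th lag of the $i$-th coordinate is $O_\pr(n)$ for $i=1$, and it is $nZ^i_{\tau-j}+O_\pr(\sqrt n)$ for $i\ge2$. By the normal equations, the estimated coefficient of the first lag of the second coordinate in the first equation is the second coordinate of $Z_{\tau-1}$, up to $o_\pr(1)$. It is thus asymptotically standard normal. Under $\mu$ it tends to zero, so asymptotic robustness fails at $\mu$.
\end{proof}

\subsection{Exact confidence regions and order selection}

Let the ARMA process start from rest, and fix $\alpha\in(0,1)$. For $\vt'\in\R^p\times\B$ and $e\in\R^n$, generate a path from \eqref{model} with parameter $\vt'$ and noise $e$. Let $S_n(\vt',e)$ be the value of $1-\inf Q_n/Q_n(\vt')$ for this path, with the value $0$ if $Q_n(\vt')=0$. Let $c_n(\vt')$ be the lower $(1-\alpha)$-quantile of $S_n(\vt',\cdot)$ over the $n!$ orderings of the observed residual vector $e(\vt')$. Set
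$$
{\cal C}_n:=\big\{\vt'\in\R^p\times\B:\ S_n(\vt',e(\vt'))\le c_n(\vt')\big\}.
$$
Obtaining exact coverage by randomizing residuals is a known device; see, for instance, \cite{Care,Szentpeteri}. The point of the next result is the uniform bound on the size of the region.

\begin{corollary}
For all $n$, $\vt$ and $\mu$ we have $\pr[\vt\in{\cal C}_n]\ge1-\alpha$. For every $\varepsilon\in(0,1)$ there is some $t=t(p,q,\B,\alpha,\varepsilon)$ such that the following holds for all $n\ge t^2$, $\vt$ and $\mu$. Outside an event of probability at most $\varepsilon+\pr[V_n=0]$, every $\vt'\in{\cal C}_n$ satisfies $\Delta(\vt,\vt')\le t/\sqrt n$.
\end{corollary}

\begin{proof}
The coverage statement holds because $e(\vt)=(Z_1,\ldots,Z_n)$ is exchangeable. Let $K:=(L/\alpha)^L$ and $n\ge2K$. A random ordering of a fixed vector is exchangeable. Hence Theorem \ref{thm:main} with $\delta=\alpha/L$ gives $c_n(\vt')\le K/n$ for every $\vt'$ and every sample. The path generated by $\vt'$ and $e(\vt')$ is the observed one. So each $\vt'\in{\cal C}_n$ satisfies $Q_n(\vt')\le(1+2K/n)\inf Q_n\le(1+2K/n)V_n^2$. Now use \eqref{lower} with $\delta=\varepsilon/L$.
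\end{proof}

Finally, regard $p$ and $q$ as upper bounds for the unknown orders. For $0\le i\le p$ and $0\le j\le q$, let $Q_n^{ij}$ be the infimum of $Q_n(\vt')$ subject to $\deg A_{a'}\le i$ and $\deg B_{b'}\le j$. We consider criteria of the type studied by Hannan \cite{Hannan}, which include the BIC.

\begin{corollary}
Let $A_a$ and $B_b$ have no common zero, let $\mu$ not be a point mass, and let $\nu$ be arbitrary. Let $k_n\to\infty$ and $k_n/n\to0$. Then, with probability tending to one, $(\deg A_a,\deg B_b)$ is the unique minimizer of $n\log Q_n^{ij}+(i+j)k_n$.
\end{corollary}

\begin{proof}
If $i\ge\deg A_a$ and $j\ge\deg B_b$, then $n\log(Q_n^{ij}/V_n^2)=O_\pr(1)$ by Theorem \ref{thm:main} and Lemma \ref{lem:scatter}. Otherwise $\Delta(\vt,\cdot)$ has no zero on the constraint set, since $A_{a'}B_b=A_aB_{b'}$ implies that $A_a$ divides $A_{a'}$ and $B_b$ divides $B_{b'}$. The constraint set is closed and $\Delta(\vt,\cdot)$ is coercive, so it has a positive lower bound there. By \eqref{lower}, there is some $c>0$ such that $Q_n^{ij}\ge(1+c)V_n^2$ with probability tending to one.
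\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:var}}\label{sec:proofs}

We need one external result, the following special case of Esseen's inequality for concentration functions \cite{Esseen}.

\begin{theorem}[Esseen]\label{thm:esseen}
There is an absolute constant $C$ such that, for independent symmetric signs $\epsilon_s$, finitely many real numbers $b_s$, and $\eta>0$,
$$
\sup_{y\in\R}\pr\Big[\Big|\sum_s\epsilon_sb_s-y\Big|\le\eta\Big]\le C\eta\,\Big(\sum_s\min\{|b_s|,\eta\}^2\Big)^{-1/2}.
$$
\end{theorem}

Fix an integer $r>q$, which will bound all degrees and dimensions. From now on $C$ denotes constants that depend only on $r$ and $\B$ and may change from line to line. The two theorems are void for $\delta\ge1/L$, and they concern only $n\ge\delta^{-L}$. We may therefore assume $\delta\le1/C$ and $n\ge\delta^{-C}$ with $C$ as large as needed. Set
$$
m:=\lceil\delta n\rceil,\qquad\text{so that}\quad\delta n\le m\le2\delta n .
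$$
We write $x\lesssim y$ if $x\le\delta^{-C}y$. An event is called {\em likely} if its probability is at least $1-C\delta$.

\subsection{Random orderings}

By a {\em standard ordering} of length $n$ in $\R^k$, $1\le k\le r$, we mean a uniformly random ordering $(u_0,\ldots,u_{n-1})$ of $n$ fixed vectors, not necessarily distinct, with
$$
\sum_su_s=0,\qquad\sum_su_su_s^\top=\Id .
$$
We identify it with the polynomial $u(z)=\sum_su_sz^s$. The coefficient of $z^t$ in a polynomial $H$ is denoted by $H_t$. Superscripts $i,j$ denote coordinates.

\begin{lemma}\label{lem:moments}
For a standard ordering of length $n\ge4$ and complex numbers $c_s$, $c_{st}$,
$$
\ex\Big|\sum_sc_su_s^i\Big|^2\le\frac1{n-1}\sum_s|c_s|^2,\qquad
\ex\Big|\sum_{s\ne t}c_{st}u_s^iu_t^j\Big|^2\le\frac C{n^2}\sum_{s\ne t}|c_{st}|^2 .
$$
\end{lemma}

\begin{proof}
The first bound follows from $\ex[(u_s^i)^2]=1/n$ and $\ex[u_s^iu_t^i]=-1/(n(n-1))$ for $s\ne t$.

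For the second bound, let $s\ne t$ and $s'\ne t'$, and let $l\in\{2,3,4\}$ be the number of distinct indices among these four. Then $\ex[u_s^iu_t^ju_{s'}^iu_{t'}^j]$ is a sum over $l$ distinct indices, divided by $n(n-1)\cdots(n-l+1)$. By inclusion--exclusion, that sum is a fixed integer combination of products of power sums $\sum_s(u_s^i)^{\alpha}(u_s^j)^{\alpha'}$ with $\alpha+\alpha'\ge1$. Each of these has modulus at most one. So the expectation is at most $Cn^{-l}$ in modulus. Given $(s,t)$, there are at most $Cn^{l-2}$ such pairs $(s',t')$. Thus the symmetric matrix of these expectations has absolute row sums, and hence operator norm, at most $C/n^2$.
\end{proof}

\begin{lemma}\label{lem:gram}
Let $1\le M<n/2$, and let ${\cal H}$ be a deterministic linear space of real $1\times k$ polynomials of degree at most $M$, with $\dim{\cal H}\le r(r+1)$. With probability at least $1-CM/n$, all $H\in{\cal H}$ satisfy
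$$
\tfrac12\|H\|^2\le\sum_{M<t<n}(Hu)_t^2\le\|Hu\|^2\le2\|H\|^2 .
$$
\end{lemma}

\begin{proof}
Fix $H$ with $\|H\|=1$. Let $T$ be either $\{M+1,\ldots,n-1\}$ or the set of all integers. Then
$$
\sum_{t\in T}(Hu)_t^2=\sum_{s,s'}u_s^\top\Gamma_{ss'}u_{s'},\qquad\Gamma_{ss'}:=\sum_{t\in T}H_{t-s}^\top H_{t-s'} .
$$
The matrices $\Gamma_{ss'}$ have norm at most one and vanish for $|s-s'|>M$. By Lemma \ref{lem:moments}, the part with $s\ne s'$ has second moment at most $CM/n$.

Next, $0\preceq\Gamma_{ss}\preceq\Gamma:=\sum_tH_t^\top H_t$, and $\Gamma_{ss}=\Gamma$ for all but at most $2M+1$ indices $s$. The nonnegative variables $u_s^\top\Gamma u_s$ add up to $\operatorname{tr}\Gamma=1$, and each has mean $1/n$. So the part with $s=s'$ equals $1-\omega$, where $0\le\omega\le1$ and $\ex[\omega]\le(2M+1)/n$. Altogether,
$$
\ex\Big[\Big(\sum_{t\in T}(Hu)_t^2-1\Big)^2\Big]\le CM/n .
$$
By polarization, the matrix of this quadratic form in an orthonormal basis of ${\cal H}$ differs from the identity by at most $CM/n$ in mean square. Markov's inequality gives the claim.
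\end{proof}

The next lemma is an anti-concentration bound that holds whether the mass of the ordering is spread out or carried by a single entry.

\begin{lemma}\label{lem:anti}
Let $0<\eta\le1/2$, and let $(v_0,\ldots,v_{l-1})$ be a standard ordering in $\R$ of length $l\ge\eta^{-6}$. Let $c_0,\ldots,c_{l-1}\in\C$ satisfy $|c_s-c_t|\ge|s-t|/l$. Then
$$
\sup_{y\in\C}\pr\Big[\Big|\sum_sc_sv_s-y\Big|\le\eta^{13}/4\Big]\le C\eta .
$$
\end{lemma}

\begin{proof}
{\em Case 1: $\max_s|v_s|\le\eta$.} Set $l':=\lfloor l/2\rfloor$. We have
$$
\sum_{s<l'}(v_s-v_{s+l'})^2\ge1-\eta^2-2\sum_{s<l'}v_sv_{s+l'} .
$$
By Lemma \ref{lem:moments}, this is at least $1/2$ with probability at least $1-C/l$. Now swap each pair $(v_s,v_{s+l'})$, $s<l'$, independently with probability $1/2$. This does not change the law of the ordering. Given the ordering before the swaps, the sum in question is a constant plus $\sum_{s<l'}\epsilon_sb_s$, where $b_s:=(c_s-c_{s+l'})(v_s-v_{s+l'})/2$. We have $\min\{|b_s|,\eta\}\ge|v_s-v_{s+l'}|/6$. So $\sum_s\min\{|b_s|,\eta\}^2\ge1/72$ on the above event. The corresponding sum for the real parts or for the imaginary parts is then at least $1/144$, and Theorem \ref{thm:esseen} gives the claim.

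{\em Case 2: $\max_s|v_s|>\eta$.} After a change of sign we may assume that some entry $v^*$ exceeds $\eta$. For a uniform angle $\phi$ and $c\ne0$ we have $\pr[|{\rm Re}(e^{i\phi}c)|\le\eta^{12}]\le\eta^{12}/|c|$. At most $3\eta^6l^2$ ordered pairs $(s,t)$ have $|s-t|\le\eta^6l$, and all other pairs have $|c_s-c_t|\ge\eta^6$. So we can fix $\phi$ such that the real weights $c_s':={\rm Re}(e^{i\phi}c_s)$ satisfy $|c_s'-c_t'|\le\eta^{12}$ for at most $4\eta^6l^2$ ordered pairs. Then every interval of length $\eta^{12}$ contains at most $2\eta^3l$ weights.

Relabel the positions so that the $c_s'$ are nondecreasing, and condition on the relative order of all entries other than $v^*$. The position $\tau$ of $v^*$ is still uniform, and $\sum_sc_s'v_s$ is a function $S(\tau)$. We have
$$
S(\tau+1)-S(\tau)=(v^*-v)(c'_{\tau+1}-c'_\tau),
$$
where $v$ is the entry that $v^*$ passes in this step. At most $4\eta^{-2}$ entries exceed $\eta/2$. The corresponding steps cut the positions into at most $5\eta^{-2}$ runs. For $\tau<\tau'$ in the same run we have $S(\tau')-S(\tau)\ge\frac\eta2(c'_{\tau'}-c'_\tau)$. Hence each run contains at most $2\eta^3l$ positions at which $S$ is within $\eta^{13}/4$ of ${\rm Re}(e^{i\phi}y)$. The probability in question is therefore at most $10\eta$.
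\end{proof}

\subsection{The correlation between the noise and its filtered versions}

Let $P$ be a deterministic real polynomial with $P(0)=1$ and $\deg P\le r$. Since $P$ has at most $r$ zeros, we can choose $\sigma\in\{2,4,\ldots,2r+2\}$ such that $\varrho:=e^{-\sigma/n}$ satisfies
\begin{equation}\label{gap}
\big|\log|w|-\log\varrho\big|\ge1/n\qquad\text{for every zero $w$ of $P$}.
\end{equation}
The zeros with $|w|<\varrho$ will be called {\em inner}. They satisfy $|w|\le e^{-3/n}$.

For a function $\varphi$ that is holomorphic near the circle $|z|=\varrho$, let $\|\varphi\|_\varrho$ be its $L^2$-norm for the uniform law on this circle, and let $\varphi_t$ be its Laurent coefficients there. Parseval's identity gives
\begin{equation}\label{parseval}
\sum_{|t|\le2n}|\varphi_t|^2\le C\|\varphi\|_\varrho^2 .
\end{equation}
In particular, $\|\cdot\|$ and $\|\cdot\|_\varrho$ agree up to a factor $C$ on polynomials of degree at most $2n$.

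Let $u$ be a standard ordering of length $n$ in $\R^k$. We consider real polynomials $Y$ of degree less than $n$ that have a representation
\begin{equation}\label{rep}
P\,B_{b'}\,Y=Du+F+z^nR .
\end{equation}
Here $b'\in\B$, and $D,F,R$ are real polynomials of degree at most $r$, where $D$ is a $1\times k$ row with $D(0)=0$. All of $Y,b',D,F,R$ may depend on $u$. Set
$$
h:=\frac DP,\qquad f:=\frac FP,\qquad g:=\frac RP,\qquad
\beta:=\frac1{2\pi i}\oint_{|z|=\varrho}\frac{h(z)}{B_{b'}(z)}\,\frac{dz}z\,.
$$
Inside the circle, the integrand has poles only at inner zeros. So $\beta=0$ if there are none.

\begin{proposition}\label{prop:core}
On a likely event, every representation \eqref{rep} satisfies
\begin{itemize}
\item[(a)] $\|D\|\le C\,\|P\|\,\|Y\|$,
\item[(b)] $\|h\|_\varrho+\|f\|_\varrho+\|g\|_\varrho\lesssim\|Y\|$,
\item[(c)] $\big|\sum_tY_tu_t-\beta^\top\big|\lesssim n^{-1/2}\,\|Y\|$.
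\end{itemize}
\end{proposition}

\begin{proof}
(a) For $r<t<n$, the $t$-th coefficients of $PB_{b'}Y$ and $Du$ agree. Moreover, $\|PB_{b'}Y\|\le C\|P\|\|Y\|$. Apply Lemma \ref{lem:gram} with $M=r$.

(b) With $w$ running through the zeros of $P$, counted with multiplicity, set
$$
\Phi(z):=\prod_w\frac{1-(z/w)^m}{\max\{1,(\varrho/|w|)^m\}}\,.
$$
This is a real polynomial, and it is divisible by $P$. By \eqref{gap}, on the circle $|z|=\varrho$ each factor has modulus between $1-e^{-m/n}\ge\delta/2$ and $2$. Hence
\begin{equation}\label{Phi}
1\lesssim|\Phi(z)|\le C\qquad\text{for }|z|=\varrho .
\end{equation}
The functions $\Phi h$, $\Phi f$ and $\Phi g$ are polynomials of degree at most $M:=rm\le C\delta n$, and
$$
\Phi B_{b'}Y=(\Phi h)u+\Phi f+z^n\Phi g .
$$
The left-hand side has norm at most $C\|Y\|$. For $M<t<n$, only the first term on the right contributes to the $t$-th coefficient. Apply Lemma \ref{lem:gram} to the deterministic space of all $\Phi D/P$. On a likely event it gives first $\|\Phi h\|\le C\|Y\|$ and then $\|(\Phi h)u\|\le C\|Y\|$. Consequently $\|\Phi f+z^n\Phi g\|\le C\|Y\|$. These two summands involve disjoint sets of powers of $z$, so $\|\Phi f\|+\|\Phi g\|\le C\|Y\|$. Now (b) follows from \eqref{Phi}.

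(c) By compactness of $\B$ there is some $\lambda<1$, depending only on $\B$, such that $1/B_{b'}(z)=\sum_{l\ge0}\pi_lz^l$ with $|\pi_l|\le C\lambda^l$. On the circle we have $Y=\sum_l\pi_lz^l(hu+f+z^ng)$. Take Laurent coefficients and separate the terms in which the same $u_t$ occurs twice. Since $\sum_tu_tu_t^\top=\Id$ and $\beta=(h/B_{b'})_0$, we obtain
$$
\sum_tY_tu_t=\beta^\top+\sum_{l\ge0}\pi_l\,\Lambda_l(h,f,g),
$$
where, with $s,t\in\{0,\ldots,n-1\}$,
$$
\Lambda_l(h,f,g):=\sum_{s\ne t}\big((z^lh)_{t-s}u_s\big)u_t+\sum_t\big(z^lf+z^{n+l}g\big)_t\,u_t .
$$
Each $\Lambda_l$ is a random linear map on the deterministic space of all triples $(D/P,F/P,R/P)$, and it does not depend on $b'$. This space has dimension at most $C$, and we give it the Hilbert norm induced by $\|\cdot\|_\varrho$. Multiplication by $z$ does not increase $\|\cdot\|_\varrho$. So Lemma \ref{lem:moments} and \eqref{parseval} give $\ex|\Lambda_l(h,f,g)|^2\le C/n$ for every fixed triple of norm one. Summing over an orthonormal basis yields $\ex\|\Lambda_l\|_{\rm op}\le Cn^{-1/2}$ for all $l$. By Markov's inequality, $\sum_l\lambda^l\|\Lambda_l\|_{\rm op}\lesssim n^{-1/2}$ on a likely event. Together with (b), this proves (c).
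\end{proof}

\subsection{Explosive roots}

It remains to bound $\beta$. In this subsection $k=1$. Let $\overline u_l$ be the mean of $u_0,\ldots,u_{l-1}$, and let $V_l^2:=\sum_{s<l}(u_s-\overline u_l)^2$, so that $V_n=1$. Fix $c\in\R$, $\iota\ge0$, and a deterministic holomorphic function $I$ on the open unit disc with $|I|\le C\iota$. Set
\begin{equation}\label{zeta}
\zeta(z):=u(z)+\frac c{1-z}+I(z).
\end{equation}
None of the constants below depends on $c$ or $\iota$.

\begin{lemma}\label{lem:disc}
There is a number $\kappa=\delta^C\le1/4$ with the following property. For each $w\in\C$ with $0<|w|\le e^{-1/n}$ there is a likely event on whose intersection with $\{V_m\ge\iota\}$ we have
$$
|\zeta(z)|\gtrsim|w|^{\,n-(2r+1)m}\qquad\text{whenever }|z-w|\le\varepsilon_w:=\kappa\,|w|^{m+1}/n .
$$
\end{lemma}

\begin{proof}
Let $N:=\lceil n/m\rceil\le2/\delta$ and $l_j:=\min\{jm,n\}$ for $0\le j\le N$. We compare both the value and the variation of $\zeta$ with the random scale
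$$
W:=\max_{1\le j\le N}|w|^{l_j}V_{l_j}\ \ge\ |w|^n .
$$

{\em Step 1: the value at $w$.} Fix $l=l_j$ with $j\ge1$. Condition on the unordered first $l$ entries and on all later entries. Then
$$
\zeta(w)=w^l\sum_{s<l}w^{s-l}(u_s-\overline u_l)+y
$$
with a fixed $y$. For $s<t<l$ we have
$$
|w^{s-l}-w^{t-l}|\ge|w|^{-(t-s)}-1\ge(t-s)/n\ge\delta\,(t-s)/l .
$$
If $V_l>0$, apply Lemma \ref{lem:anti} with $v_s=(u_s-\overline u_l)/V_l$, $c_s=w^{s-l}/\delta$ and $\eta=\delta^2$. It gives $|\zeta(w)|\ge\delta^{27}|w|^lV_l/4$ with probability at least $1-C\delta^2$. For $V_l=0$ this bound is trivial. By a union bound over $j$, on a likely event
\begin{equation}\label{value}
|\zeta(w)|\gtrsim W .
\end{equation}

{\em Step 2: the variation near $w$.} Write $\zeta(z)=(c+\overline u_m)/(1-z)+\chi(z)$, where
\begin{align*}
\chi(z)&:=\sum_{j=1}^Nz^{l_{j-1}}\chi_j(z)-\frac{\overline u_mz^n}{1-z}+I(z),\\
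\chi_j(z)&:=\sum_{l_{j-1}\le s<l_j}(u_s-\overline u_m)z^{s-l_{j-1}} .
\end{align*}
Let $|z-w|\le|w|/(2n)$. Then $|z|\le e^{-1/(2n)}$ and $|1-z|\ge1/(4n)$, and $|z|^l\le2|w|^l$ for $0\le l\le n$. We bound the three parts of $\chi(z)$ separately.

First, $\chi_j(z)$ is a linear form in the first $l_j$ entries. Its coefficients add up to zero and have modulus at most two. By Lemma \ref{lem:moments}, the conditional mean of $|\chi_j(z)|$ given the unordered first $l_j$ entries is at most $3V_{l_j}$. Since $|z|^{l_{j-1}}\le2|w|^{l_j-m}$ and $W\ge|w|^{l_j}V_{l_j}$, we get $\ex[|z^{l_{j-1}}\chi_j(z)|/W]\le6|w|^{-m}$. Second, $\ex|\overline u_m|\le(m(n-1))^{-1/2}\lesssim1/n$ and $|z^n/(1-z)|\le8nW$. Third, $|I(z)|\le CV_m\le C|w|^{-m}W$ on $\{V_m\ge\iota\}$. Therefore
$$
\ex\big[\,|\chi(z)|\,W^{-1}\,1_{\{V_m\ge\iota\}}\big]\lesssim|w|^{-m}.
$$
Average this over the circle $|z-w|=|w|/(2n)$, and apply Markov's inequality and Cauchy's formula. On the intersection of a likely event with $\{V_m\ge\iota\}$ we obtain
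$$
|\chi(w)|\lesssim|w|^{-m}W,\qquad\sup_{|z-w|\le|w|/(4n)}|\chi'(z)|\lesssim n\,|w|^{-m-1}W .
$$
Now use the identity
$$
\zeta(z)-\zeta(w)=\big(\zeta(w)-\chi(w)\big)\frac{z-w}{1-z}+\chi(z)-\chi(w).
$$
For $|z-w|\le\varepsilon_w$ its right-hand side has modulus at most $4\kappa|\zeta(w)|+\kappa\,\delta^{-C}W$, with $C$ independent of $\kappa$. By \eqref{value}, this is at most $|\zeta(w)|/2$ if $\kappa$ is a sufficiently high power of $\delta$. Hence $|\zeta(z)|\gtrsim W$.

{\em Step 3: the size of $W$.} Let $l$ be the largest $l_j$ not exceeding $n-(2r+1)m$. Then $n-l\le C\delta n$. We have $V_l\le1$ and $\ex[V_l^2]=(l-1)/(n-1)$. So the event $\{V_l\ge1/2\}$ is likely, and on it $W\ge|w|^{n-(2r+1)m}/2$.
\end{proof}

\begin{proposition}\label{prop:bias}
There is a likely event on whose intersection with $\{V_m\ge\iota\}$ the following holds. If a representation \eqref{rep} is such that $h\zeta+z^ng$ is holomorphic in the open unit disc, then $|\beta|\lesssim n^{-1/2}\|g\|_\varrho$.
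\end{proposition}

\begin{proof}
We work on the event where the conclusion of Lemma \ref{lem:disc} holds for all inner zeros $w$. Let $U$ be the union of the discs $|z-w|\le\varepsilon_w$ around these zeros. By \eqref{gap}, $U$ lies in $\{0<|z|\le\varrho e^{-1/(2n)}\}$. The function $\zeta$ has no zero on $U$, so $h+z^ng/\zeta$ is holomorphic near $U$. The residue theorem gives
\begin{equation}\label{contour}
\beta=-\frac1{2\pi i}\oint_{\partial U}\frac{z^{n-1}g(z)}{B_{b'}(z)\,\zeta(z)}\,dz .
\end{equation}

To bound $g$ on $\partial U$, consider the Blaschke product
$$
\Pi(z):=\prod_{w'}\frac{\varrho\,(z-w')}{\varrho^2-\overline{w'}z}
$$
over the inner zeros, counted with multiplicity. The function $\Pi g$ is holomorphic on $|z|\le\varrho$, and $\|\Pi g\|_\varrho=\|g\|_\varrho$. The Cauchy--Schwarz inequality for its power series yields
\begin{equation}\label{hardy}
|\Pi(z)g(z)|\le(1-|z|^2/\varrho^2)^{-1/2}\|g\|_\varrho\le\sqrt{2n}\,\|g\|_\varrho,\qquad z\in U .
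\end{equation}

Let $z\in\partial U$ lie on the circle around $w$, and set $x:=n\log(1/|w|)\ge3$. We claim that $|z-w'|\ge\varepsilon_w/2$ for every inner zero $w'$. This is clear if $|w-w'|\ge2\varepsilon_w$. Otherwise $|w'|\ge|w|(1-2\kappa/n)$, and then
$$
|z-w'|\ge\varepsilon_{w'}\ge(1-2\kappa/n)^{m+1}\varepsilon_w\ge\varepsilon_w/2 .
$$
We also have $|\varrho^2-\overline{w'}z|\le2\varrho(1-|z|)+\varrho|z-w'|$ and $1-|z|\le(x+1)/n$. So each factor of $\Pi(z)$ has modulus at least
$$
\frac{|z-w'|}{|z-w'|+2(1-|z|)}\ge\frac{n\varepsilon_w}{6x}=\frac{\kappa|w|^{m+1}}{6x}\,.
$$
There are at most $r$ factors, and \eqref{hardy} gives $|g(z)|\lesssim\sqrt n\,x^r|w|^{-r(m+1)}\|g\|_\varrho$.

The part of $\partial U$ on the circle around $w$ has length at most $2\pi|w|/n$. On it, $|z|^{n-1}\le2|w|^{n-1}$ and $|1/B_{b'}|\le C$. By Lemma \ref{lem:disc}, its contribution to \eqref{contour} is
$$
\lesssim n^{-1/2}\,x^r\,|w|^{(2r+1)m-r(m+1)}\,\|g\|_\varrho\ \le\ n^{-1/2}\,x^re^{-\delta x}\,\|g\|_\varrho\ \lesssim\ n^{-1/2}\|g\|_\varrho .
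$$
Summing over the inner zeros completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Take $r:=2p+q+1$. We condition on the unordered values of $Z_1,\ldots,Z_n$. Then $\overline Z_n$ and $V_n$ are fixed, and the ordering is uniform. It suffices to prove the theorem for this conditional law. We abbreviate $A:=A_a$, $B:=B_b$, $A':=A_{a'}$, $B':=B_{b'}$ and $D_0:=A'B-AB'$.

{\em Step 1: polynomial identities.} Let $X(z):=\sum_{t=1}^nX_tz^{t-1}$, and define $Z(z)$ and $e(z)$ likewise from the noise and from the residuals at $\vt'$. Set
$$
J_a(z):=\sum_{t=1}^p\sum_{j=t}^pa_jX_{t-j}\,z^{t-1},\qquad K(z):=\sum_{t=1}^q\sum_{j=t}^qb_jZ_{t-j}\,z^{t-1},
$$
and $I:=(J_a+K)/B$. The function $I$ is deterministic and does not depend on $\vt'$, and $|I|\le C\iota$ on the unit disc. Modulo $z^n$, the recursions for $X_t$ and $e_t$ read
$$
AX\equiv BZ+J_a+K,\qquad B'e\equiv A'X-J_{a'} .
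$$
Eliminating $X$, we obtain
\begin{equation}\label{identity}
AB'(e-Z)=D_0Z+F_0+z^nR_0,\qquad F_0:=A'(J_a+K)-AJ_{a'},
\end{equation}
where $F_0$ and $R_0$ are polynomials of degree less than $r$.

Let $c'$ be the mean of the $n$ coefficients of $e-Z$, and let
$$
Y:=e-Z-c'\,\frac{1-z^n}{1-z}
$$
be the centered version of $e-Z$. For $\vt'=\vt$ we have $e-Z\equiv K/B$ modulo $z^n$, and hence
\begin{equation}\label{truth}
\|Y\|\le C\,|Z^-|\qquad\text{if }\vt'=\vt .
\end{equation}
If $V_n=0$, then \eqref{lower} is trivial and \eqref{upper} follows from \eqref{truth}. Otherwise we divide the noise and the initial state by $V_n$. We may thus assume $V_n=1$ and
$$
Z=u+\overline Z_n\,\frac{1-z^n}{1-z}
$$
with a standard ordering $u$ in $\R$. Then $Q_n(\vt')=\|u+Y\|^2$.

Multiplying \eqref{identity} by $1-z$ gives a representation \eqref{rep} of $Y$ with
\begin{align*}
P&=(1-z)A,& F&=(1-z)F_0+\overline Z_nD_0-c'AB',\\
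D&=(1-z)D_0,& R&=(1-z)R_0-\overline Z_nD_0+c'AB'.
\end{align*}
Here $D(0)=0$, and $P$ does not depend on $\vt'$. Define $\zeta$ by \eqref{zeta} with $c=\overline Z_n$. Since $h=D_0/A$ and $F_0/A=hI+B'I-J_{a'}$, the identity $B'Y=hu+f+z^ng$ becomes
$$
h\zeta+z^ng=B'Y-B'I+J_{a'}+\frac{c'B'}{1-z}\,.
$$
The right-hand side is holomorphic in the open unit disc.

{\em Step 2: conclusion.} Apply Propositions \ref{prop:core} and \ref{prop:bias}. Outside an event of probability at most $C\delta+\pr[V_m<\iota]$ we have, simultaneously for all $\vt'$,
$$
\Delta(\vt,\vt')\le C\|Y\|\qquad\text{and}\qquad\Big|\sum_tY_tu_t\Big|\le\eta\,\|Y\|,\quad\eta:=\delta^{-C}n^{-1/2}.
$$
For the first bound we used $\|D_0\|\le C\|(1-z)D_0\|$ and $\|P\|\le2\|A\|$. If $A$ has no explosive zero, then $\beta=0$ and Proposition \ref{prop:bias} is not needed, so the term $\pr[V_m<\iota]$ does not occur. Expanding $\|u+Y\|^2$ gives
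$$
1+\tfrac12\|Y\|^2-2\eta^2\ \le\ Q_n(\vt')\ \le\ 1+2\|Y\|^2+\eta^2 .
$$
For sufficiently large $L$, the first inequality implies \eqref{lower}. The second one and \eqref{truth} imply \eqref{upper}.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:var}}

Take $q=0$ and $r:=(d+1)p+1$, and again condition on the unordered noise values. If $\Sigma_n=0$, both assertions are trivial. Otherwise let $k$ be the rank of $\Sigma_n$. Write $Z_t-\overline Z_n=Su_{t-1}$, where $S$ is a fixed $d\times k$ matrix with $SS^\top=\Sigma_n$ and $u$ is a standard ordering in $\R^k$.

For row vectors $v_1,\ldots,v_p\in\R^d$ set $v(z):=\sum_jv_jz^j$ and
$$
Y^0(z):=\sum_{t=1}^n\Big(\sum_{j=1}^pv_jX_{t-j}\Big)z^{t-1}.
$$
Let $Y$ be the centered version of $Y^0$, so that $\|Y\|^2$ is the quadratic form of $G_n$ at $(v_1,\ldots,v_p)$. Modulo $z^n$ we have $\mathbf AX\equiv Z+J$ and $Y^0\equiv vX+J'$, where $J$ and $J'$ have degree less than $p$. With $A:=\det\mathbf A$ it follows that
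$$
AY^0\equiv v\operatorname{adj}(\mathbf A)(Z+J)+AJ'\pmod{z^n}.
$$
As before, multiplication by $1-z$ gives a representation \eqref{rep} of $Y$, now with
$$
P=(1-z)A,\qquad B_{b'}=1,\qquad D=(1-z)\,v\operatorname{adj}(\mathbf A)\,S .
$$
There are no inner zeros, so $\beta=0$. We work on the likely event of Proposition \ref{prop:core}.

By (c) we have $|\sum_tY_tu_t|\le\eta\|Y\|$ for all $v$, where $\eta=\delta^{-C}n^{-1/2}$. Let $y\in\R^d$. It follows that the orthogonal projection of $(y^\top(Z_t-\overline Z_n))_{t\le n}$ onto the span of the centered regressors has squared norm at most $\eta^2|S^\top y|^2=\eta^2y^\top\Sigma_ny$. This squared norm equals $y^\top(\widehat a_n-a)G_n(\widehat a_n-a)^\top y$, which proves the first assertion.

By (a) we have $\lambda_{\min}(\Sigma_n)^{1/2}\|v\operatorname{adj}(\mathbf A)\|\le C\|A\|\|Y\|$. For polynomials of bounded degree, compactness of the unit spheres gives $\|A\|\|v\|\le C\|Av\|$. Since $Av=v\operatorname{adj}(\mathbf A)\mathbf A$, we get
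$$
\|A\|\,\|v\|\le C(1+|a|)\,\|v\operatorname{adj}(\mathbf A)\| .
$$
Hence $\lambda_{\min}(\Sigma_n)^{1/2}\|v\|\le C(1+|a|)\|Y\|$ for all $v$. This is the second assertion.\hfill$\Box$

\end{document}
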